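# Optimal stopping of one-dimensional diffusions under drift ambiguity: a short proof of the majorant theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a decision maker who stops a one-dimensional diffusion while nature perturbs its drift within given bounds. The diffusion is non-degenerate, with continuous coefficients and natural boundaries. The discount rate is positive, and the reward is non-negative and measurable. Christensen showed that the value function is the lower envelope of the majorants of the reward in an explicit two-parameter family. We give a short proof by shooting. Among the solutions of one ordinary differential equation that pass through a given point of the graph of the value function, some fall below the reward on the left, some on the right, and none on both sides. By connectedness, one of them is a majorant.

## 1 Introduction

The drift of an observed process is seldom known exactly. A cautious decision maker may therefore allow for a whole set of priors and judge each stopping rule by its worst expected reward. Such problems were studied in discrete time in [R09] and in continuous time in [CR13]. They are close relatives of the controller-and-stopper games of [KS01].

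For one-dimensional diffusions the solution can be made explicit. Monotone rewards are treated in [A07]. For arbitrary measurable rewards $g\ge0$, Christensen [C13] constructed functions $h_c$ and proved that the value function $v$ is the pointwise minimum of those multiples $\lambda h_c$ that dominate $g$. His theorem is applied to multidimensional problems in [AC19]. A related envelope formula is proved in [KM23] for a class of nonlinear expectations, by an iterative extension of local majorants. It concerns continuous rewards and Brownian motion absorbed at the ends of a compact interval.

The proof in [C13] follows the method of [BL97] and compares the suprema of $g/h_c$ on the two sides of the starting point. It has three cases. Two of them use one-sided hitting times. In the third, both suprema are shown to be continuous in $c$, by means of explicit formulas and a concavity argument, and are then balanced by the intermediate value theorem. Each case ends with a limit along maximizing sequences.

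The purpose of this note is to prove the theorem without this case distinction and without studying these suprema. We embed the functions $\lambda h_c$ in the set of *all* solutions of one differential equation, including those that change sign. We then prescribe the value $v(x)$ at $x$ and vary only the slope. Solutions need to be compared with $g$ at just two points at a time.

The note is organized as follows. Subsection 2.1 explains the idea in the absence of ambiguity. Subsection 2.2 contains the proof for Brownian motion. Subsections 2.3 and 2.4 give the worst-case prior and an example, and Subsection 2.5 carries the proof over to general diffusions. The separate part of [C13] on crashes is not discussed.

## 2 Optimal stopping under drift ambiguity

### 2.1 Graphical solution without ambiguity

Take Brownian motion absorbed at the ends of a compact interval, a continuous reward $g\ge0$, and no discounting. Then $v$ is the lower envelope of the straight lines above $g$, see [DY69].

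To find such a line through $(x,v(x))$, for an interior point $x$, turn a line about this point. A steeply rising line passes below $g$ somewhere to the left of $x$, and a steeply falling one does so to the right. No line passes strictly below $g$ on both sides, for then waiting until one of the two points is hit would earn more than $v(x)$. The two sets of bad slopes are thus non-empty and disjoint. They are also open, so some slope belongs to neither.

This argument never adds two harmonic functions, and for that reason it survives under ambiguity.

### 2.2 Special case: Brownian motion

Let $X$ be the coordinate process on the space of continuous paths, and let it be a Brownian motion started at $x$ under $Q$. Fix $\kappa\ge0$, $r>0$ and a measurable function $g:\mathbb R\to[0,\infty)$. Let $\mathcal P^\kappa$ consist of the probability measures $P$ whose density with respect to $Q$ on each $\mathcal F_t$ is
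$$\exp\Big(\int_0^t\theta_s\,dX_s-\frac12\int_0^t\theta_s^2\,ds\Big),$$
where $\theta$ is progressively measurable and $|\theta|\le\kappa$. By Girsanov's theorem, $dX_t=\theta_t\,dt+dW^P_t$ with a $P$-Brownian motion $W^P$. For $c\in[-\infty,\infty]$, let $P_c\in\mathcal P^\kappa$ be the prior with $\theta_t=-\kappa\operatorname{sgn}(X_t-c)$. Put
$$J_x(\tau,P)=\mathbb E^P_x\big(e^{-r\tau}g(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big),\qquad v(x)=\sup_\tau\inf_{P\in\mathcal P^\kappa}J_x(\tau,P),$$
where $\tau$ runs through all stopping times. The choice $\tau=0$ shows that $v\ge g$.

Let $\alpha_1<0<\alpha_2$ be the roots of $\frac12\alpha^2-\kappa\alpha=r$. The functions introduced in [C13] are
$$h_c(y)=\frac{\alpha_2e^{\alpha_1|y-c|}-\alpha_1e^{\alpha_2|y-c|}}{\alpha_2-\alpha_1}\quad(c\in\mathbb R),\qquad h_{-\infty}(y)=e^{\alpha_2y},\qquad h_\infty(y)=e^{-\alpha_2y}.$$
We use only their description in terms of the two linear equations
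$$\tfrac12h''\pm\kappa h'=rh.\tag{$1_\pm$}$$

- For finite $c$, the function $h_c$ solves $(1_+)$ to the left of $c$ and $(1_-)$ to the right, with $h_c(c)=1$ and $h_c'(c)=0$.
- Up to constant factors, $h_{-\infty}$ is the only positive solution of $(1_-)$ with $h'>0$, and $h_\infty$ is the only positive solution of $(1_+)$ with $h'<0$.

The role of the straight lines is played by the solutions, of either sign, of
$$\tfrac12u''-\kappa|u'|=ru.\tag{2}$$
We recall the Picard–Lindelöf theorem [H64]. Let $F(y,u,u')$ be continuous, and Lipschitz in $(u,u')\in\mathbb R^2$ uniformly for $y$ in compact sets. For any value and slope prescribed at one point, the equation $u''=F(y,u,u')$ has exactly one global $C^2$ solution, and $u(y)$ depends continuously on these data. This applies to (2). Note also that non-negative multiples of solutions of (2) are solutions.

**Lemma 2.1.** *The non-negative solutions of (2) are exactly the functions $\lambda h_c$ with $\lambda\in[0,\infty)$ and $c\in[-\infty,\infty]$. Moreover, $h_c>0$ and $\operatorname{sgn}h_c'(y)=\operatorname{sgn}(y-c)$.*

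*Proof.* Let $c$ be finite, and let $u$ solve (2) with $u(c)=1$, $u'(c)=0$. By (2), we have $u''>0$ wherever $u'=0<u$. Hence $u'>0$ just to the right of $c$. There is no first zero $d>c$ of $u'$, since it would satisfy $u(d)>1$ and $u''(d)\le0$. So $u'>0$ to the right of $c$, and likewise $u'<0$ to the left. Thus (2) reduces to $(1_-)$ and $(1_+)$ on these sides, and $u=h_c$. The monotone functions $h_{\pm\infty}$ clearly solve (2) as well.

Conversely, let $u\ge0$ solve (2). If $u'(c)=0$ for some $c$, then $u=u(c)h_c$ by uniqueness. Otherwise $u$ is a positive solution of $(1_-)$ with $u'>0$ or of $(1_+)$ with $u'<0$, hence a multiple of $h_{-\infty}$ or $h_\infty$. ∎

All the probability that we need is in the next lemma.

**Lemma 2.2.**

*(i) Let $u$ solve (2) and let $y<x<z$. If $u(y)\le g(y)$ and $u(z)\le g(z)$, then $u(x)\le v(x)$.*

*(ii) If $\lambda h_c\ge g$, then $v(x)\le\sup_\tau J_x(\tau,P_c)\le\lambda h_c(x)$ for all $x$.*

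*Proof.* For a solution $u$ of (2) and $P\in\mathcal P^\kappa$, Itô's formula gives
$$d\big(e^{-rt}u(X_t)\big)=e^{-rt}\big(\kappa|u'(X_t)|+\theta_tu'(X_t)\big)\,dt+e^{-rt}u'(X_t)\,dW_t^P.\tag{3}$$

(i) Let $\tau$ be the exit time from $(y,z)$. The drift in (3) is non-negative, so $e^{-r(t\wedge\tau)}u(X_{t\wedge\tau})$ is a bounded submartingale. Letting $t\to\infty$ and using $r>0$, we get for every $P$
$$u(x)\le\mathbb E_x^P\big(e^{-r\tau}u(X_\tau)\mathbf 1_{\{\tau<\infty\}}\big)\le J_x(\tau,P).$$

(ii) The first inequality holds because $P_c\in\mathcal P^\kappa$. For $u=h_c$ and $P=P_c$, the drift in (3) vanishes by Lemma 2.1. So $e^{-rt}h_c(X_t)$ is a positive local martingale, hence a supermartingale. Optional sampling gives the second inequality. ∎

We can now prove the main result, which is Theorem 2.2 of [C13].

**Theorem 2.3.** *Let $x\in\mathbb R$.*

*(i) We have*
$$v(x)=\inf\{\lambda h_c(x):\ c\in[-\infty,\infty],\ \lambda\in[0,\infty],\ \lambda h_c\ge g\},$$
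*and the infimum is attained.*

*(ii) We have $v(x)=g(x)$ if and only if $x\in\operatorname{argmax}g/h_c$ for some $c\in[-\infty,\infty]$.*

*Proof.* (i) By Lemma 2.2(ii), it suffices to find one majorant $\lambda h_c$ of $g$ that takes the value $m:=v(x)$ at $x$. If $m=\infty$, take $\lambda=\infty$. Let $m<\infty$. Write $u_{s,p}$ for the solution of (2) with value $s$ and slope $p$ at $x$, and put
$$A=\{p\in\mathbb R:\ u_{m,p}(y)<g(y)\text{ for some }y<x\},$$
$$B=\{p\in\mathbb R:\ u_{m,p}(z)<g(z)\text{ for some }z>x\}.$$

*Both sets are open,* because $p\mapsto u_{m,p}(y)$ is continuous for each fixed $y$.

*Both are non-empty.* Choose $y<x$ with $u_{0,1}(y)<0$. For large $p$ we have $u_{m,p}(y)=p\,u_{m/p,1}(y)<0\le g(y)$, so $p\in A$. In the same way, using $u_{0,-1}$, we get $-p\in B$ for large $p$.

*They are disjoint.* If $u_{m,p}<g$ at two points $y<x<z$, then the same holds for $u_{m+\varepsilon,p}$ with some $\varepsilon>0$. Lemma 2.2(i) then gives $m+\varepsilon\le v(x)=m$, which is absurd.

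Since $\mathbb R$ is connected, there is a slope $p\notin A\cup B$. As $m\ge g(x)$, we have $u_{m,p}\ge g\ge0$ everywhere. By Lemma 2.1, $u_{m,p}$ is of the form $\lambda h_c$.

(ii) By (i) and $v\ge g$, the equality $v(x)=g(x)$ holds exactly when some majorant $\lambda h_c$ touches $g$ at $x$. This means that $x$ maximizes $g/h_c$. ∎

**Remark 2.4.**

1. Openness of $A$ and $B$ is checked at a single point, so neither the regularity nor the growth of $g$ matters. The parameters $c=\pm\infty$ correspond to finite slopes at $x$, and therefore need no stopping times of their own.
2. The functions $h_c$, the priors $P_c$ and the martingale computation behind Lemma 2.2 are due to [C13]. Equation (2) is the Hamilton–Jacobi–Bellman equation on the continuation set, see [CR13] and [AC19, (2.3)]. Supporting curves from nonlinear two-parameter families belong to the theory of generalized convexity [B37, G53]. Shooting with two disjoint open sets is a standard device for boundary value problems [HM12]. Our contribution is to apply this device at the point $(x,v(x))$, where the definition of $v$ makes the two sets disjoint.

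### 2.3 Worst-case prior

A minimizing majorant also determines nature's best choice, as in [C13, Theorem 2.4].

**Theorem 2.5.** *If $(\lambda,c)$ attains the infimum in Theorem 2.3(i), then $P_c$ is a worst-case prior for the starting point $x$, that is, $v(x)=\sup_\tau J_x(\tau,P_c)$.*

*Proof.* The outer terms in Lemma 2.2(ii) are equal. ∎

### 2.4 Example: the American straddle

Let $g(y)=|y|$ and $x=0$, an example treated in [CR13] and [C13]. Since $g/h_0$ is bounded, $v(0)$ is finite. Both $g$ and equation (2) are invariant under $y\mapsto-y$, so $B=-A$. As $A$ and $B$ are disjoint, the slope $0$ lies in neither. Thus $v(0)h_0$ is a minimizing majorant. It follows that
$$v(0)=\max_y\frac{|y|}{h_0(y)},$$
and that $P_0$ is a worst-case prior.

### 2.5 General diffusion processes

Now let $X$ be, under $Q$, a diffusion on $I=(a,b)$, where $-\infty\le a<b\le\infty$. Assume that its drift $\mu$ and volatility $\sigma>0$ are continuous and that both boundaries are natural. Let $r>0$ and let $g:I\to[0,\infty)$ be measurable.

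We allow $\kappa$ to be a continuous function $I\to[0,\infty)$. The set $\mathcal P^\kappa$ consists of the measures $P$, equivalent to $Q$ on each $\mathcal F_t$, under which
$$dX_t=(\mu(X_t)+\theta_t)\,dt+\sigma(X_t)\,dW_t^P,\qquad|\theta_t|\le\kappa(X_t),$$
with $\theta$ progressively measurable. Constant $\kappa$ gives the drifts $\mu\pm\kappa$ used in [C13]. A constant bound on the Girsanov kernel corresponds to $\kappa$ proportional to $\sigma$.

Define $J_x$ and $v$ as before. Define $h_c$, for $c\in[a,b]$, by the description in Subsection 2.2, with $a,b$ in place of $-\infty,\infty$ and with $(1_\pm)$ replaced by
$$\tfrac12\sigma^2h''+(\mu\pm\kappa)h'=rh.\tag{$4_\pm$}$$
For constant $\kappa$ these are the functions of [C13, Subsection 2.5]. Let $P_c$ be the law of the diffusion with volatility $\sigma$ and drift $\mu-\kappa\operatorname{sgn}(\cdot-c)$, run until it leaves $I$.

To check that these definitions make sense, we recall Feller's boundary classification [BS02, II.6 and II.10], [KS91, Section 5.5]. For a locally bounded drift $\nu$, put
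$$q_\nu(y,z)=\sigma^{-2}(z)\exp\Big(\int_y^z2\nu/\sigma^2\Big),$$
and consider the triangles $\{a<y<z<x\}$ and $\{a<z<y<x\}$. The boundary $a$ is accessible if and only if $q_\nu$ is integrable over the first. It is called regular if $q_\nu$ is integrable over both, and natural if over neither. The criteria at $b$ are symmetric. If $\nu$ is continuous and neither boundary is regular, then $\frac12\sigma^2h''+\nu h'=rh$ has a positive solution with $h'>0$ and one with $h'<0$, each unique up to a factor.

Now $q_\nu$ increases with $\nu$ on the first triangle and decreases with $\nu$ on the second. Hence $a$ is inaccessible for $\mu+\kappa$ and not regular for $\mu-\kappa$. The same holds at $b$ with the signs exchanged. So $h_a$ and $h_b$ are well defined up to factors.

It also follows that $X$ stays in $I$ under $P_c$ when $c\in I$. Whenever $X$ stays in $I$, Girsanov's theorem, applied up to the exit times from compact subintervals, gives $P_c\in\mathcal P^\kappa$. Thus $P_c$ is a prior unless $c$ is an endpoint that is accessible under $P_c$. This exception does occur, for example at $c=0$ for geometric Brownian motion and constant $\kappa>0$.

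The next two results correspond to Theorems 2.6 and 2.7 of [C13].

**Theorem 2.6.** *Under the assumptions of this subsection, let $x\in I$.*

*(i) We have*
$$v(x)=\inf\{\lambda h_c(x):\ c\in[a,b],\ \lambda\in[0,\infty],\ \lambda h_c\ge g\},$$
*and the infimum is attained.*

*(ii) We have $v(x)=g(x)$ if and only if $x\in\operatorname{argmax}g/h_c$ for some $c\in[a,b]$.*

*Proof.* Replace (2) by
$$\tfrac12\sigma^2u''+\mu u'-\kappa|u'|=ru.$$
This equation has every property of (2) that was used:

- the Picard–Lindelöf theorem applies on $I$, and non-negative multiples of solutions are solutions;
- it reduces to $(4_-)$ where $u'\ge0$ and to $(4_+)$ where $u'\le0$, and $u''>0$ wherever $u'=0<u$;
- formula (3) holds, with $\kappa=\kappa(X_t)$ and a factor $\sigma(X_t)$ in the stochastic integral.

So Lemmas 2.1 and 2.2(i) hold with the same proofs, and so does Lemma 2.2(ii) whenever $P_c\in\mathcal P^\kappa$. If $P_a$ and $P_b$ are priors, as is implicit in [C13], the proof of Theorem 2.3 applies word for word.

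To cover the exceptional case too, we only have to show that $\lambda h_a\ge g$, with $\lambda<\infty$, still implies $v(x)\le\lambda h_a(x)$. The argument for $b$ is symmetric. Let $\varphi$ be a positive decreasing solution of $(4_-)$, and put $w=h_a+\varepsilon\varphi$, with $\varepsilon>0$ so small that $w'(x)>0$. Since $w$ is not a multiple of $h_a$, its derivative vanishes at some $c\in I$. As $w''>0$ at every zero of $w'$, we must have $c<x$. Then
$$w(c)h_c=w\ge h_a\ \text{ on }[c,b),\qquad w(c)h_c\ge w(c)\ge h_a\ \text{ on }(a,c].$$
Hence $\lambda w(c)h_c\ge g$, and Lemma 2.2(ii) for this interior $c$ gives $v(x)\le\lambda w(x)$. Let $\varepsilon\downarrow0$. ∎

**Theorem 2.7.** *Let $(\lambda,c)$ attain the infimum in Theorem 2.6(i). If $P_c$ is a prior, which is automatic for $c\in I$, then it is a worst-case prior for the starting point $x$.*

*Proof.* Again the outer terms in Lemma 2.2(ii) are equal. ∎

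## References

[A07] L. H. R. Alvarez E., *Knightian uncertainty, κ-ignorance, and optimal timing*. Discussion paper, Aboa Centre for Economics, 2007.

[AC19] L. H. R. Alvarez E. and S. Christensen, *A class of solvable multidimensional stopping problems in the presence of Knightian uncertainty*. arXiv:1907.04046, 2019.

[B37] E. F. Beckenbach, *Generalized convex functions*. Bull. Amer. Math. Soc. 43 (1937), 363–371.

[BL97] M. Beibel and H. R. Lerche, *A new look at optimal stopping problems related to mathematical finance*. Statist. Sinica 7 (1997), 93–108.

[BS02] A. N. Borodin and P. Salminen, *Handbook of Brownian Motion – Facts and Formulae*, 2nd ed. Birkhäuser, 2002.

[C13] S. Christensen, *Optimal decision under ambiguity for diffusion processes*. Math. Methods Oper. Res. 77 (2013), 207–226. Numbering refers to arXiv:1110.3897.

[CR13] X. Cheng and F. Riedel, *Optimal stopping under ambiguity in continuous time*. Math. Financ. Econ. 7 (2013), 29–68.

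[DY69] E. B. Dynkin and A. A. Yushkevich, *Markov Processes: Theorems and Problems*. Plenum Press, 1969.

[G53] J. W. Green, *Support, convergence, and differentiability properties of generalized convex functions*. Proc. Amer. Math. Soc. 4 (1953), 391–396.

[H64] P. Hartman, *Ordinary Differential Equations*. Wiley, 1964.

[HM12] S. P. Hastings and J. B. McLeod, *Classical Methods in Ordinary Differential Equations*. Amer. Math. Soc., 2012.

[KM23] T. Kosmala and J. Moriarty, *Optimal stopping with nonlinear expectation: geometric and algorithmic solutions*. arXiv:2306.17623, 2023.

[KS91] I. Karatzas and S. E. Shreve, *Brownian Motion and Stochastic Calculus*, 2nd ed. Springer, 1991.

[KS01] I. Karatzas and W. D. Sudderth, *The controller-and-stopper game for a linear diffusion*. Ann. Probab. 29 (2001), 1111–1127.

[R09] F. Riedel, *Optimal stopping with multiple priors*. Econometrica 77 (2009), 857–908.
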